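# Which energy elements admit a fast solver? A trichotomy for compatible two-node elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive definite matrices assembled from a finite library of energy elements, on an arbitrary graph and with arbitrary positive coefficients. Each element penalizes an invertible linear relation between two nodes. The elements are assumed **compatible**, meaning that they share a full set of zero-energy modes. To every library we attach a **growth index** $\nu\in\{0,1,2,\dots,\infty\}$. For $\nu\le1$, a randomized multiresolution solver handles $m$ elements in $\widetilde O(m)$ arithmetic operations. For $2\le\nu<\infty$ it takes $\widetilde O(mD^{\nu-1})$ operations, where $D$ is the extent of the network. Lowering this exponent for any one such library would improve the $\sqrt\kappa$ bound of conjugate gradients for all bounded-degree energy decompositions. For $\nu=\infty$, the problem is as hard as that whole class. Elements of differential order $p$ have $\nu=p-1$. Thus, unless conjugate gradients can be beaten, they admit a nearly-linear time solver for all graphs and coefficients exactly when $p\le2$.

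## 1. Introduction

Symmetric positive definite (SPD) systems in mechanics, data analysis and the discretization of elliptic equations usually arrive as sums of small positive semidefinite matrices. For graph Laplacians this structure is enough to give a nearly-linear time solver, whatever the graph and the weights [2]. It is natural to ask which other summands have this property.

Hou, Huang, Lam and Zhang [1] made the sum, which they call an **energy decomposition**, the input of a multiresolution solver. Their framework includes elliptic problems of every order. Its complexity analysis assumes that graph balls grow polynomially and that the energy on each ball satisfies a Poincaré inequality and an inverse estimate. They point out that the usual proofs of these inequalities break down at high contrast, and they propose high-contrast problems as a further target.

In this paper we fix only the types of the elements and leave the graph and the coefficients free. For compatible two-node elements, we give a solver and matching reductions that classify every finite library.

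### 1.1. Overview of our results

A **library** is a finite set $\mathcal S\subset GL_q(\mathbb R)$ that contains $I$ and is closed under inversion. An **$\mathcal S$-network** is a loopless graph with $m$ oriented edges and no isolated nodes, together with an SPD energy

$$
x^TMx=\sum_{e=(u,v)}w_e\|x_u-s_ex_v\|^2+\sum_v a_v\|x_v\|^2,\qquad x_v\in\mathbb R^q. \tag{1.1}
$$

Here $s_e\in\mathcal S$, $w_e>0$ and $a_v\ge0$. The terms with $a_v>0$ are **anchors**. The network is **compatible** if there are invertible matrices $\gamma_v$ with $s_e=\gamma_u\gamma_v^{-1}$ on every edge. It has **extent** $D\geq 1$ if $\gamma_u\gamma_v^{-1}$ is a product of at most $D$ members of $\mathcal S$ whenever $u$ and $v$ are connected. The largest diameter of a component is always a valid extent.

Our benchmark is the class of **bounded-degree systems**. These are the $n\times n$ matrices $A=\sum_kE_k$ with $E_k\succeq0$ and $\kappa^{-1}I\preceq A\preceq I$, where each $E_k$ involves $O(1)$ unknowns and each unknown meets $O(1)$ elements. After scaling, the class contains the normal equations of every nonsingular matrix with $O(1)$ entries per row and column. Conjugate gradients (CG) solves these systems in time $\widetilde O(n\sqrt\kappa)$.

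Throughout, "solving" means reaching relative error $\epsilon$ in the energy norm with high probability. Time counts operations in exact real arithmetic, including roots, and the bounds $D$ and $\kappa$ are part of the input. The notation $\widetilde O$ hides powers of $\log m$, $\log n$, $\log\kappa$ and $\log(1/\epsilon)$, but no dependence on the weights in (1.1). Constants may depend on the library and on the degree bound.

The growth index is defined in Section 2.1.

**Theorem 1.1 (Trichotomy).** *Let $\mathcal S$ be a library of growth index $\nu$.*

1. *If $\nu\le1$, compatible $\mathcal S$-networks can be solved in time $\widetilde O(m)$.*
2. *If $2\le\nu<\infty$, they can be solved in time $\widetilde O(mD^{\nu-1})$. If they can all be solved in time $\widetilde O(mD^{\nu-1-\delta})$ for some $0<\delta\le\nu-1$, then all bounded-degree systems can be solved in time $\widetilde O(n\kappa^{1/2-\delta/(2\nu)})$.*
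3. *If $\nu=\infty$ and they can all be solved in time $\widetilde O(m^cD^{c'})$ for constants $c\ge1$ and $c'$, then all bounded-degree systems can be solved in time $\widetilde O(n^c)$.*

For elements of order $p$ we have $\nu=p-1$ (Example 2.2). A nearly-linear time solver for $p=3$ would therefore replace the $\sqrt\kappa$ of CG by $\kappa^{1/4}$ on the entire benchmark class.

Polynomial growth of the graph does not remove the obstruction. As in [1], call a family of graphs **local of dimension $d$** if balls of radius $r$ have $O(r^d)$ nodes.

**Theorem 1.2.** *Let $2\le\nu\le\infty$. If every family of compatible $\mathcal S$-networks that is local of dimension $3$ can be solved in time $\widetilde O(m)$, then all bounded-degree systems with $\kappa\le n^2$ can be solved in time $\widetilde O(n^{3/2})$.*

The solver needs neither a library nor coordinates. It only uses that zero-energy modes grow by at most a factor of order $r^\nu$ over graph distance $r$ (Theorem 3.1). At scale $r$ we stiffen the elements until each patch becomes a scalar Laplacian tensored with a single matrix. This costs about $r^\nu$ iterations and shrinks the system by a factor $r$. The two effects balance at $\nu=1$.

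The reductions show that this accounting is tight relative to CG for every library with $\nu\ge 2$. We build a device of $O(r)$ elements that enforces a linear equation among a few variables with error $O(r^{-\nu})$, or with exponentially small error when $\nu=\infty$.

### 1.2. Previous Works

Nearly-linear time solvers are known for Laplacians [2], for connection Laplacians with unitary edge matrices [3], and for well-shaped scalar finite elements of second-order equations [4]. The multiresolution methods of [1, 5] rest on local Poincaré and inverse inequalities.

Less is known when the zero-energy modes grow. Daitch and Spielman [6] solve well-shaped, stiffly connected planar trusses in time $\widetilde O(n^{5/4})$. Shklarski and Toledo [7] develop a rigidity theory for elements with a common null space. Kyng, Peng, Schwieterman and Zhang [8] obtain superlinear bounds for unions of convex trusses in three dimensions. The trusses of [6, 8] have modes of linear growth and are covered by Section 3.4.

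The closest lower bounds are those of Kyng and Zhang [9], who showed that two-commodity Laplacians and general trusses are complete for sparse linear equations. Later universality results treat simplicial complexes [10] and Maxwell's equations [11]. The reductions in [9] use edges that leave some relative motion of their endpoints entirely free. Our edges leave none, so such joints must be approximated, and the price of the approximation produces the intermediate exponents in Theorem 1.1. We know of no subquadratic algorithm for the class in Theorem 1.2. Kelner [12] recently reached the quadratic bound in bit complexity.

We borrow several tools:

- The solver uses approximate elimination [13, 14], ball growing [16] and the algebraic multilevel iteration [17]. The critical two-step form of that iteration appears in [18].
- The choice of norms in Section 3.2 is in the spirit of the coarse Helly property of the space of ellipsoids [19].
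- The rescaling in Section 4.2 follows the idea of Pansu's limits of nilpotent groups [20].
- Recognizing polynomials by finite differences, as in Section 5, is familiar from low-degree testing [21].

### 1.3. Outline

Section 2 defines the growth index and records two tools. Section 3 develops the solver. Section 4 derives the upper bounds from the structure of a library and constructs the devices, which we call levers. Section 5 uses them to prove the reductions, and Section 6 concludes. Auxiliary proofs are collected in the Appendix.

## 2. Preliminaries

We write $\|z\|_G^2=z^TGz$, and use $\lesssim$ and $\asymp$ for inequalities up to constants. In a compatible network, the substitution $x_v=\gamma_vz_v$ turns (1.1) into

$$
\sum_{e=(u,v)}w_e\|z_u-z_v\|_{G_u}^2+\sum_va_v\|z_v\|_{G_v}^2,\qquad G_v=\gamma_v^T\gamma_v. \tag{2.1}
$$

The zero-energy modes of the edges are now the constant vectors $z$. We call $\gamma_v$ the **label** of $v$. Labels are computed along a spanning forest, starting from $I$ at each root.

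### 2.1. Growth index

Let $\Gamma$ be the group generated by $\mathcal S$, and let $|g|$ denote word length. Choose a finite-index subgroup $\Gamma_0$ whose linear span $\mathcal A$ has the least possible dimension. Then $\mathcal A$ is an algebra, and every finite-index subgroup of $\Gamma_0$ spans it. Let $\mathfrak r$ be its radical, that is, its largest nilpotent ideal.

Let $g$ be a matrix and let $r>0$ differ from the moduli of its eigenvalues. The spectral projector of $g$ onto the eigenvalues of modulus less than $r$ is a **modulus projector** of $g$. It is a real polynomial in $g$.

**Definition 2.1 (Growth index).** If some modulus projector of some $g\in\Gamma_0$ fails to commute with $\mathcal A$, we set $\nu=\infty$. Otherwise $\nu$ is the largest integer with $\mathfrak r^\nu\ne0$, where $\mathfrak r^0=\mathcal A$.

The choice of $\Gamma_0$ does not matter. Two choices meet in a subgroup of finite index, and positive powers of $g$ have the same modulus projectors as $g$.

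**Example 2.2.**

- *Order $p$.* Let $\mathbb R^q$ be the polynomials of degree less than $p$ in $d$ variables, and let $\mathcal S$ consist of $I$ and the unit coordinate shifts. An edge compares the Taylor jets at two adjacent points. For $d=1$ it is equivalent to the Hermite element for $\int|u^{(p)}|^2$. The algebra $\mathcal A$ is generated by the derivatives, so $\nu=p-1$.
- *Rigid frames.* Let $\mathcal S$ consist of Euclidean motions, acting on infinitesimal rigid motions. The matrices are block triangular with two orthogonal diagonal blocks, so $\nu\le1$.
- *Trace-free strain.* For $d\ge3$ the zero-energy modes are the conformal Killing fields, whose top degree is two. The unit shifts give $\nu=2$.
- *One element type.* For $\mathcal S=\{I,s,s^{-1}\}$, the largest Jordan block of $s$ has size $\nu+1$.
- *Graded beams.* Let $\mathcal S$ contain the shift $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and the change of mesh width $\mathrm{diag}(1,2)$. Then $\nu=\infty$.

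### 2.2. Two tools

The first tool is an inexact form of the fictitious space lemma [22].

**Lemma 2.3.** *Let $A$ and $M$ be SPD. Let $\mathsf R$ and $\mathsf E$ be linear maps with*

$$
\mathsf R\mathsf E=I,\qquad \|\mathsf Rz\|_A\le c_1\|z\|_M,\qquad \|\mathsf Ex\|_M\le c_2\|x\|_A .
$$

*Then a system in $A$ can be solved in $O((c_1c_2)^2\log(1/\epsilon))$ steps. Each step applies $A$, $\mathsf R$ and $\mathsf R^T$, and solves one system in $M$ to accuracy $\frac12(c_1c_2)^{-2}$.*

In particular, spectrally equivalent matrices are equally hard. Our results are therefore unchanged if each $s\in\mathcal S$ comes with its own fixed Euclidean norm in (1.1).

The second tool is the approximate partial Cholesky factorization of Durfee, Kyng, Peebles, Rao and Sachdeva [14], which builds on [13] and is restated in [15, Section 3].

**Theorem 2.4 ([14]).** *Let $L$ be the Laplacian of a connected weighted graph with $m$ edges, let $T$ be a nonempty set of nodes, and let $0<\eta,\zeta\le\frac12$. In time $m\eta^{-2}\,\mathrm{polylog}(m/\zeta)$ one can compute $F$, $\Sigma$ and $L'$ such that, with probability at least $1-\zeta$,*

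$$
e^{-\eta}L\preceq F\,\mathrm{diag}(\Sigma,L')\,F^T\preceq e^\eta L .
$$

*Here $\Sigma$ is positive diagonal, and $L'$ is a Laplacian on $T$ with at most $|T|\eta^{-2}\,\mathrm{polylog}(m/\zeta)$ edges. The matrix $F$ is unit lower triangular in an ordering that lists $T$ last, and its columns indexed by $T$ are those of the identity.*

## 3. Multiresolution solver

In this section the $G_v$ are arbitrary $q\times q$ SPD matrices, and $d(u,v)$ is graph distance.

**Theorem 3.1.** *Fix $q$, a real number $\nu\ge1$ and a constant $\Theta$. Suppose that the form (2.1) is positive definite and that, for all connected nodes $u$ and $v$,*

$$
G_u\preceq\Theta\,\min\{1+d(u,v),D\}^{2\nu}\,G_v. \tag{3.1}
$$

*Then the system can be solved in time $\widetilde O(mD^{\nu-1})$.*

We treat components separately, so we may assume that the graph is connected, $m\ge2$ and $D\le m+1$. Set

$$
J=\lceil\nu\log_2D\rceil+1,\qquad \eta=\frac1{2J}.
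$$

### 3.1. Construction of partitions

**Lemma 3.2.** *In time $\widetilde O(m)$ one can construct partitions $\mathcal P_0,\dots,\mathcal P_J$ of the nodes, each refining the next, with the following properties.*

1. *$\mathcal P_0$ consists of singletons, and $\mathcal P_J$ has one patch.*
2. *$\mathcal P_j$ cuts $O(m2^{-j/\nu})$ edges.*
3. *If $u$ and $v$ share a patch of $\mathcal P_j$, then $G_u\preceq\Lambda4^jG_v$, where $\Lambda=O(\log^{2\nu}m)$.*

Let $P_j(v)$ be the patch of $\mathcal P_j$ containing $v$. Let $T_j$ be the set of endpoints of the edges cut by $\mathcal P_j$. These sets decrease from all nodes at $j=0$ to $T_J=\emptyset$.

### 3.2. Choice of norms

We need norms that are constant on patches and whose matrices change by at most a factor $4$ per level. A larger factor would raise the final exponent.

**Construction 3.3.** For each patch $P$, scan its nodes once, starting with $H$ equal to the matrix of the first node. Add $G_v$ to $H$ whenever $\mathrm{tr}(H^{-1}G_v)>1$, and call the result $H_P$. Then define

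$$
Q_v^{(j)}=\Big(\sum_{i=j}^JH_{P_i(v)}^{-1}\Big)^{-1},\qquad G_v^{(J)}=\tfrac43Q_v^{(J)},\qquad G_v^{(j)}=Q_v^{(j)}+\tfrac14G_v^{(j+1)}\quad(j<J).
$$

**Lemma 3.4.** *The matrix $G_v^{(j)}$ depends only on $P_j(v)$, and*

$$
G_v^{(j)}\preceq G_v^{(j+1)}\preceq4G_v^{(j)},\qquad \frac{G_v}{J+1}\preceq G_v^{(0)}\preceq O(J\Lambda\log m)\,G_v. \tag{3.2}
$$

*Proof.* The first claim holds because the partitions are nested.

Let $P\in\mathcal P_j$. A node that is skipped satisfies $G_v\preceq H$, so $H_P$ dominates every $G_v$ with $v\in P$. Each addition at least doubles $\det H$. If $H_P$ has $t$ summands, comparison with the first summand gives $2^{t-1}\le(t\Lambda4^J)^q$. Hence $t=O(\log m)$, and

$$
G_v\preceq H_P\preceq O(\Lambda\log m)\,4^jG_v\qquad(v\in P).
$$

Consequently $G_v/(J+1)\preceq Q_v^{(j)}\preceq H_{P_j(v)}$. Since $Q_v^{(0)}\preceq G_v^{(0)}\preceq\frac43\sum_j4^{-j}Q_v^{(j)}$, the second part of (3.2) follows.

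The recursion gives $G_v^{(j+1)}\preceq4G_v^{(j)}$ directly. Finally, $Q_v^{(j)}$ increases with $j$, and $G_v^{(J)}=Q_v^{(J)}+\frac14G_v^{(J)}$. Downward induction then gives $G_v^{(j)}\preceq G_v^{(j+1)}$. ∎

### 3.3. Multiresolution operator decomposition

We construct graphs $\mathcal N_j$ on $T_j$, with scalar edge weights and anchors. Each contains the original edges cut by $\mathcal P_j$, and all its other edges lie inside patches of $\mathcal P_j$. The graph $\mathcal N_0$ is the input. Write $\mathcal N_j[i]$ for the matrix of (2.1) on $\mathcal N_j$ with the norms $G_v^{(i)}$, and put $A_j=\mathcal N_j[j]$. By (3.2),

$$
A_j\preceq\mathcal N_j[j+1]\preceq4A_j .
$$

**Construction 3.5.** Suppose that $A_j$ is SPD. Inside a patch $P\in\mathcal P_{j+1}$, the edges and anchors of $\mathcal N_j[j+1]$ sum to $L_P\otimes G_P^{(j+1)}$, with $L_P$ scalar. Regard the anchors as edges to a ground node.

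Apply Theorem 2.4 to each component of this graph, retaining the ground node and the nodes of $T_{j+1}$. Each component contains a retained node because $A_j$ is SPD. Then set the ground value to zero. The reduced graphs, together with the edges cut by $\mathcal P_{j+1}$, form $\mathcal N_{j+1}$.

Let $F_j$ collect the triangular factors tensored with $I_q$, and let $\Sigma_j$ collect the matrices $\Sigma\otimes G_P^{(j+1)}$. The map $F_j^T$ leaves the coordinates in $T_{j+1}$ unchanged, so it does not affect the cut edges. Therefore

$$
e^{-\eta}A_j\preceq F_j\,\mathrm{diag}(\Sigma_j,A_{j+1})\,F_j^T\preceq4e^\eta A_j. \tag{3.3}
$$

In particular $A_{j+1}$ is SPD, and the construction continues until the empty matrix $A_J$. We take $\zeta$ inverse polynomial in the input size, so that all calls succeed with high probability. The setup takes time $\widetilde O(m)$, and $A_j$, $F_j$, $\Sigma_j$ have $\widetilde O(m2^{-j/\nu})$ nonzero entries.

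**Algorithm 1 (Multiresolution preconditioner).** Let $Y_J$ be the empty matrix and $\alpha_J=1$. For $j=J-1,\dots,0$, define:

1. $\widehat Y_{j+1}=\dfrac{4}{(1+\alpha_{j+1})^2}\big((1+\alpha_{j+1})Y_{j+1}-Y_{j+1}A_{j+1}Y_{j+1}\big)$;
2. $Y_j=e^{-\eta}F_j^{-T}\,\mathrm{diag}(\Sigma_j^{-1},\widehat Y_{j+1})\,F_j^{-1}$;
3. $\alpha_j=e^{-2\eta}\alpha_{j+1}/(1+\alpha_{j+1})^2$.

These operators are applied recursively and are never formed. Run CG on (2.1) with preconditioner $Y_0$.

*Proof of Theorem 3.1.* We show by downward induction that $\alpha_jA_j^{-1}\preceq Y_j\preceq A_j^{-1}$. With $\alpha=\alpha_{j+1}$, the polynomial $4\lambda(1+\alpha-\lambda)/(1+\alpha)^2$ maps $[\alpha,1]$ into $[4\alpha/(1+\alpha)^2,1]$. The latter interval therefore contains the spectrum of $\widehat Y_{j+1}A_{j+1}$, and (3.3) completes the step.

Since $\alpha_j^{-1}\le e^{2\eta}(\alpha_{j+1}^{-1}+3)$, we have $\alpha_0^{-1}\le e(1+3J)$. By (3.2), $A_0$ is within polylogarithmic factors of (2.1). So CG needs $\widetilde O(1)$ iterations.

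One application of $Y_j$ calls $Y_{j+1}$ twice. One application of $Y_0$ thus costs

$$
\sum_{j\le J}2^j\,\widetilde O(m2^{-j/\nu})=\widetilde O(mD^{\nu-1}).\qquad∎
$$

### 3.4. Elements with many nodes

The solver extends to stiffly connected decompositions in the spirit of [6, 7]. Let $A=\sum_kE_k$ be an $n\times n$ SPD matrix, with $E_k$ supported on an index set $N_k$. Let the columns of a given matrix $Z\in\mathbb R^{n\times q}$ be the zero-energy modes, and write $Z_N$ for the rows in $N$. Two elements are adjacent if they share an index.

**Proposition 3.6.** *Assume the following, with uniform constants and given weights $w_k>0$.*

1. *Each $N_k$ has $O(1)$ indices, and each index lies in $O(1)$ sets $N_k$.*
2. *Either $x^TE_kx\asymp w_k\min_z\|x_{N_k}-Z_{N_k}z\|^2$, or the element is anchored and $x^TE_kx\asymp w_k\|x_{N_k}\|^2$.*
3. *Elements $k,l$ that share an index are joined by a chain of elements containing that index, all of weight $\gtrsim\min(w_k,w_l)$. Consecutive supports $N,N'$ in the chain satisfy $\|Z_{N\cup N'}z\|\lesssim\|Z_{N\cap N'}z\|$ for all $z$.*
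4. *The matrices $G_k=Z_{N_k}^TZ_{N_k}$ are SPD and satisfy (3.1) with $\nu\ge1$.*

*Then systems in $A$ can be solved in time $\widetilde O(nD^{\nu-1})$.*

**Remark 3.7.** Consider a stiffly connected truss of well-shaped simplices with comparable sizes and stiffnesses. Take the simplices as elements and the rigid motions as $Z$. Rigid motions are affine and are determined by their values on a facet, so the proposition applies with $\nu=1$. For a floating truss, add to one element the projector onto its rigid motions. Under a balanced load, the resulting solution also solves the original system.

## 4. Structure of a library

We use standard facts about a real matrix algebra [23]. Its radical is the kernel of the trace form and has a complementary subalgebra. A module is semisimple exactly when the radical annihilates it. Also, a bounded matrix group preserves an inner product and so acts semisimply.

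The subgroup $\Gamma_0$ is finitely generated, and its word length is comparable to that of $\Gamma$.

### 4.1. Libraries of finite index

Suppose that $\nu<\infty$, and let $\Pi_1,\Pi_2,\dots$ be the primitive central idempotents of $\mathcal A$. Fix one of them, $\Pi_a$. The algebra $\mathcal B=\Pi_a\mathcal A$ has unit $\Pi_a$ and radical $\mathfrak n=\Pi_a\mathfrak r$. Choose a splitting

$$
\mathcal B=\mathcal B^0\oplus\dots\oplus\mathcal B^\nu,\qquad \mathfrak n^l=\bigoplus_{i\ge l}\mathcal B^i,
$$

in which $\mathcal B^0$ is a subalgebra containing $\Pi_a$.

**Lemma 4.1.** *There is a homomorphism $\rho:\Gamma_0\to(0,\infty)$ such that $\tilde g=\rho(g)^{-1}g\Pi_a$ has determinant $\pm1$ on the range of $\Pi_a$, and the component of $\tilde g$ in $\mathcal B^l$ is $O((1+|g|)^l)$.*

*Proof of the upper bounds in Theorem 1.1.* Write $\gamma_v=t_vg_v$, where $g_v\in\Gamma_0$ and $t_v$ belongs to a fixed finite set of coset representatives. Since $g_v$ commutes with each $\Pi_a$,

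$$
\|\gamma_vz\|^2\asymp\sum_a\|\gamma_v\Pi_az\|^2 .
$$

Thus (2.1) is equivalent to a direct sum of forms of the same kind, one on the range of each $\Pi_a$.

In each summand, normalize the node matrices to determinant one and absorb the scalars into the weights. The resulting norm at $v$ is equivalent to $\|\tilde g_vz\|$. We have $|g_ug_v^{-1}|\le\min\{d(u,v),D\}+O(1)$, so Lemma 4.1 gives (3.1) with exponent $\max(\nu,1)$. Now apply Theorem 3.1 and Lemma 2.3. ∎

### 4.2. Construction of levers

**Definition 4.2 (Lever).** Fix an integer $t\ge2$, a constant $C_0$, a vector $\mu\in\mathbb R^q$ and a functional $\phi$ with $\phi(\mu)=1$. A **lever of length $K$ and slack $\sigma$** is an array of norms

$$
\|z\|_{il}=c_{il}\|g_{il}z\|,\qquad c_{il}>0,\quad g_{il}\in\Gamma,\quad |g_{il}|\le K,\quad 1\le i,l\le t,
$$

with two properties.

- **(L1)** For every $i$ there is a decomposition $\mu=\sum_l\mu_{il}$ with $\|\mu_{il}\|_{il}\le\sigma$.
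- **(L2)** For every choice of $l_1,\dots,l_t$ and every $z$, we have $|\phi(z)|\le C_0\sum_i\|z\|_{il_i}$.

In mechanical terms, the joints of any one row, placed in series, barely resist the motion $\mu$. Yet one joint from each row, placed in parallel, always resists it.

**Theorem 4.3.** *Let $\nu\ge1$. There are $t,C_0,\mu,\phi$ such that, for every large $k$, a lever of length $O(k)$ can be computed in time $O(k)$. Its slack is $O(k^{-\nu})$ if $\nu<\infty$, and $O(e^{-ck})$ for some $c>0$ if $\nu=\infty$.*

The proof uses two lemmas. Call a list of units of a $t$-dimensional algebra **generic** if any $t$ of them form a basis, and so do their inverses.

**Lemma 4.4.** *Let a group $\mathcal G$ of units span a finite-dimensional real algebra. Suppose that every finite-index subgroup spans the algebra modulo its radical. Then $\mathcal G$ contains generic lists of every length.*

In the setting of Lemma 4.1, let $\bar g$ be the component of $\tilde g$ in $\mathcal B^0$. Put $W=\mathfrak n/\mathfrak n^2$, and define $b(g)\in W$ by

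$$
\tilde g\equiv\bar g+b(g)\bar g\pmod{\mathfrak n^2}.
$$

**Lemma 4.5.** *There are finitely many $\xi_i$ that generate $W$ as a $\mathcal B^0$-bimodule and have the following property. For every $k$ one can compute, in time $O(k)$, words $h_{k,i}\in\Gamma_0$ of length $O(k)$ with $b(h_{k,i})=k\xi_i+O(1)$.*

*Proof of Theorem 4.3.* **Case $\nu=\infty$.** Let $\Pi$ be a noncentral modulus projector of $g\in\Gamma_0$, with threshold $r$. Its range and kernel cannot both be $\mathcal A$-invariant. Replacing $(g,r)$ by $(g^{-1},r^{-1})$ if necessary, we may assume that its range $V_-$ is not invariant.

Choose $v\in V_-$ and $y\in\mathcal A$ with $\mu=yv\notin V_-$. Choose $\phi$ vanishing on $V_-$ with $\phi(\mu)=1$. The gap in the moduli gives

$$
r^{-k}\|g^kv\|\lesssim e^{-ck},\qquad |\phi(z)|\lesssim r^{-k}\|g^kz\|\quad\text{for all }z. \tag{4.1}
$$

Let $t=\dim\mathcal A\geq 2$. By Lemma 4.4, fix a generic list $(h_{il})$ of $t^2$ elements of $\Gamma_0$. Set $g_{il}=g^kh_{il}$ and $c_{il}=r^{-k}$.

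For each $i$, expand $y=\sum_l\lambda_{il}h_{il}^{-1}$ and put $\mu_{il}=\lambda_{il}h_{il}^{-1}v$. The first bound in (4.1) gives (L1). For (L2), expand $I=\sum_i\lambda_i'h_{il_i}$ and apply the second bound to each $h_{il_i}z$.

**Case $1\le\nu<\infty$.** Choose $\Pi_a$ with $\mathfrak n^\nu\ne0$, and let $t=\dim\mathcal B\geq 2$. Let $\delta_k$ multiply $\mathcal B^l$ by $k^{-l}$. Let $X_k$ consist of a fixed symmetric generating set of $\Gamma_0$ and the elements $h_{k,i}^{\pm1}$ of Lemma 4.5. By Lemma 4.1, $\delta_k\tilde g$ is bounded when $g$ is a word of bounded length in $X_k$.

*Claim.* There is a constant $C$ such that, for every $k\ge C$, some list of $t^2$ words of length at most $C$ in $X_k$ has the following property. For any $t$ of these words $g$, the vectors $\delta_k\tilde g$ have determinant at least $1/C$ in modulus, and so do the vectors $\delta_k(\tilde g^{-1})$.

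Suppose not. Then there are $k_N\ge N$ for which no such list exists with $C=N$. Pass to a subsequence along which $\delta_k\tilde g$ converges for each member $g$ of $X_k$.

The rescaled product $\delta_k(\delta_k^{-1}x\cdot\delta_k^{-1}y)$ converges to the product of the graded algebra

$$
\widehat{\mathcal B}=\bigoplus_l\mathfrak n^l/\mathfrak n^{l+1}.
$$

Hence the limits generate a group $\mathcal G$ of units of $\widehat{\mathcal B}$, and every fixed word converges to the same word in the limits.

The group $\mathcal G$ contains all $\bar g$ with $g\in\Gamma_0$, and these span $\mathcal B^0$. The limit coming from $h_{k,i}$ is $u_i+\xi_iu_i$ plus terms of higher degree, where $u_i$ is a unit of $\mathcal B^0$. So the span of $\mathcal G$ is a subalgebra that contains $\mathcal B^0$ and elements with any prescribed leading term of degree one. Products of these give every leading term of every positive degree. Thus $\mathcal G$ spans $\widehat{\mathcal B}$.

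A finite-index subgroup of $\mathcal G$ contains $\bar g$ for all $g$ in a finite-index subgroup of $\Gamma_0$. Its span therefore contains $\mathcal B^0$. Lemma 4.4 now gives a generic list of $t^2$ words in $\mathcal G$. By continuity, the same words have determinants bounded away from zero at $k_N$ for all large $N$. This contradiction proves the claim.

We find such words $g_{il}$ by searching through a bounded number of candidates, and set $c_{il}=\rho(g_{il})^{-1}$. Fix $y\in\mathfrak n^\nu$ and $v$ in the range of $\Pi_a$ with $\mu=yv\ne0$. Fix $\phi$ with $\phi=\phi\circ\Pi_a$ and $\phi(\mu)=1$.

Since $\delta_k(k^\nu y)=y$ and $\delta_k\Pi_a=\Pi_a$, Cramer's rule gives

$$
k^\nu y=\sum_l\lambda_{il}\,\tilde g_{il}^{-1},\qquad \Pi_a=\sum_i\lambda_i'\,\tilde g_{il_i},
$$

with coefficients bounded independently of $k$. The first identity gives (L1), with $\mu_{il}=k^{-\nu}\lambda_{il}\tilde g_{il}^{-1}v$. The second gives (L2), because $\|\tilde g_{il}z\|\le\|\Pi_a\|\,\|z\|_{il}$. ∎

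## 5. Reduction from general energy decompositions

Let $A$ be a bounded-degree system, and put $\ell=\log_2(2\kappa)$. We first reduce to small integer coefficients by binary expansion, as in [9], keeping all losses logarithmic.

**Lemma 5.1.** *In time $O(n\ell)$ one can construct a matrix $B$ with $O(n\ell)$ rows and columns. Each row has between one and three nonzero entries, all in $\{\pm1,\pm2\}$, and each column has between one and $O(1)$ nonzero entries. The unknown $y$ of $B$ contains the unknown $x$ of $A$ as a subvector. Moreover:*

1. *$\|x\|_A\lesssim\ell\,\|By\|$ for every $y$.*
2. *There is a linear extension $x\mapsto y$ with $\|By\|\lesssim\|x\|_A$ and $\|y\|^2\lesssim\ell\kappa\|x\|_A^2$.*

### 5.1. Construction of the network

A lever lets us force a function on a small grid to be nearly a polynomial of degree less than $t$, while linear functions remain nearly free. We then read off the gradient at the origin, which obeys exact linear relations. Fix numbers $\theta_0,\dots,\theta_{t-1}$ such that $P'(0)=\sum_j\theta_jP(j)$ for all polynomials of degree less than $t$.

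**Construction 5.2.** Given a lever, we build a graph whose nodes, called **bodies**, carry vectors $z\in\mathbb R^q$. Each edge carries a norm and contributes the squared norm of the difference across it. A **link** is an edge with the Euclidean norm.

1. For each column $c$ of $B$, create bodies $(c,j)$ for $0\le j<t$.
2. For each row $\beta$, let $\Omega_\beta$ be the set of integer vectors supported on the support of $\beta$, with entries in $[-2t,2t]$. Create a body $(\beta,a)$ for each $a\in\Omega_\beta$.
3. For $0\le j<t$, anchor $(\beta,j\beta)$ with weight one. For each $c$ in the support of $\beta$, link $(\beta,j\mathbf e_c)$ to $(c,j)$.
4. For each $a\in\Omega_\beta$ and each sequence of coordinate vectors $d_1,\dots,d_t$ with $a+\sum_id_i\in\Omega_\beta$, create a grid of bodies indexed by $\tau\in\{0,\dots,t\}^t$. Repetitions among the $d_i$ are allowed. The edge from $\tau$ to $\tau+\mathbf e_i$ carries the norm $\|\cdot\|_{i,\tau_i+1}$. For $\omega\in\{0,1\}^t$, link the corner $t\omega$ to $(\beta,a+\sum_i\omega_id_i)$.

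This graph has bounded degree and $O(n\ell)$ edges, and every component contains an anchor. Denote its energy by $\mathcal E(z)$, and define

$$
(\mathsf Rz)_c=\sum_j\theta_j\,\phi(z_{c,j}).
$$

**Lemma 5.3.** *We have $\|B\mathsf Rz\|^2\lesssim\mathcal E(z)$. There is a linear map $\mathsf E$ with $\mathsf R\mathsf E=I$ and*

$$
\mathcal E(\mathsf Ey)\lesssim\|By\|^2+\sigma^2\|y\|^2 .
$$

*Proof.* Fix a row $\beta$. Let $\mathcal E_\beta$ be the energy of the edges and anchors created for it, and put $f(a)=\phi(z_{\beta,a})$.

In one of its grids, take a unit cube with lowest corner $\tau$, and let

$$
S_\tau=\sum_{\omega\in\{0,1\}^t}(-1)^{t-|\omega|}z_{\tau+\omega}.
$$

For each $i$, this vector is a signed sum of the differences across the edges of the cube in direction $i$. All those edges carry the same norm, so $\|S_\tau\|_{i,\tau_i+1}^2\lesssim\mathcal E_\beta$. By (L2), $|\phi(S_\tau)|^2\lesssim\mathcal E_\beta$.

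The sum of $S_\tau$ over all unit cubes telescopes to the alternating sum over the corners of the grid. Using the links, and writing $\Delta_d$ for a forward difference, we obtain

$$
|\Delta_{d_1}\cdots\Delta_{d_t}f(a)|^2\lesssim\mathcal E_\beta. \tag{5.1}
$$

By Newton's expansion at the lowest corner of $\Omega_\beta$, a function for which all these differences vanish is a polynomial of total degree less than $t$. On such polynomials the functional

$$
f\longmapsto\sum_j\theta_jf(j\beta)-\sum_c\beta_c\sum_j\theta_jf(j\mathbf e_c)
$$

is zero, since both terms equal $\beta\cdot\nabla f(0)$. It is therefore a linear combination of the differences in (5.1). The coefficients are bounded because there are finitely many row patterns.

The anchors bound the first term by $O(\mathcal E_\beta^{1/2})$. By the links, the second term is within $O(\mathcal E_\beta^{1/2})$ of $\beta\cdot\mathsf Rz$. Hence $|\beta\cdot\mathsf Rz|^2\lesssim\mathcal E_\beta$, and we sum over the rows.

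For the second claim, define $\mathsf Ey$ by

$$
z_{c,j}=jy_c\,\mu,\qquad z_{\beta,a}=(a\cdot y)\mu,\qquad z_\tau=(a\cdot y)\mu+\sum_i(d_i\cdot y)\sum_{l\le\tau_i}\mu_{il}.
$$

Then $\mathsf R\mathsf E=I$, because $\sum_jj\theta_j=1$ and $\phi(\mu)=1$. By (L1), every link has zero energy, and a grid edge in direction $i$ has energy at most $\sigma^2(d_i\cdot y)^2$. The anchors of row $\beta$ contribute $O((\beta\cdot y)^2)$. Each column occurs in $O(1)$ rows, so summation gives the bound. ∎

It remains to realize the edges with library elements. Give every body the label $I$. Consider an edge $uv$ with norm $c\|g\,\cdot\|$. Padding a word for $g$ with copies of $I$, choose labels

$$
I=\gamma_0,\gamma_1,\dots,\gamma_K=g,\qquad \gamma_i\gamma_{i-1}^{-1}\in\mathcal S.
$$

Attach a path with these labels to $u$, and another to $v$. Give the edge $(i,i-1)$ of each path the weight $Kc^2\|g\gamma_i^{-1}\|_F^2$. Join the two far ends, which both have label $g$, by an edge of weight $c^2$.

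By the Cauchy–Schwarz inequality, $c^2\|g(z_u-z_v)\|^2$ is at most three times the energy (2.1) of these $2K+1$ edges. If $z$ is constant along each of the two paths, the two energies are equal. So Lemma 5.3 also holds for the resulting compatible $\mathcal S$-network. Its matrix is SPD, and

$$
m=O(n\ell K),\qquad D=2K. \tag{5.2}
$$

### 5.2. Complexity of the reduction

*Proof of the reductions in Theorem 1.1.* Choose a lever with $\sigma^2\le1/(\ell\kappa)$. Composing the maps of Lemmas 5.1 and 5.3 gives the hypotheses of Lemma 2.3, with $c_1=O(\ell)$ and $c_2=O(1)$. A system in $A$ thus reduces to $\widetilde O(1)$ systems in the network (5.2). The success probability of a randomized solver can be amplified by repeating it and keeping the output with the least quadratic objective.

If $2\le\nu<\infty$, Theorem 4.3 allows $K=O((\ell\kappa)^{1/(2\nu)})$. The assumed solver then gives total time

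$$
\widetilde O(nK^{\nu-\delta})=\widetilde O\big(n\kappa^{1/2-\delta/(2\nu)}\big).
$$

If $\nu=\infty$, we may take $K=O(\ell)$, and the total time is $\widetilde O(n^c)$. ∎

*Proof of Theorem 1.2.* For $\kappa\le n^2$ and $\nu\ge2$, a lever with $K\asymp\sqrt{n\ell}$ has the required slack. Distinct bodies are at distance at least $2K+1$, and degrees are bounded. A ball of radius $r\le K$ therefore has $O(r)$ nodes. For $r>K$, the whole network has $O(n\ell K)=O(r^3)$ nodes. The networks are thus local of dimension $3$, and $m=\widetilde O(n^{3/2})$. ∎

**Remark 5.4.** For the order-$p$ library, all weights in the construction lie between $1$ and a power of $K$. Polynomial contrast is therefore enough for the obstruction. The networks need not satisfy the local spectral assumptions of [1], so there is no conflict with the complexity bounds proved there.

## 6. Conclusion and Future Works

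### 6.1. Summary

For compatible two-node elements, the growth index of the library governs the worst-case cost over all graphs and coefficients. Up to linear growth, a multiresolution solver runs in nearly-linear time. Each further degree of growth costs one power of the extent, and no polynomial part of that cost can be saved without improving on CG. Libraries of infinite index can simulate every bounded-degree system with polylogarithmic overhead.

### 6.2. Future works

The lower bounds are reductions, not unconditional results. They use networks in which many nodes may have the same label, and it would be useful to realize them on meshes of a fixed domain. The upper bounds assume compatibility and full anchors, so periodic boundary conditions and sliding supports require further work. We have not analyzed rounding errors or carried out numerical experiments.

## Appendix: Proofs of Theorems

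*Proof of Lemma 2.3.* Since $\|\mathsf R^Tr\|_{M^{-1}}=\sup_zr^T\mathsf Rz/\|z\|_M$, the hypotheses give

$$
c_2^{-2}A^{-1}\preceq\mathsf RM^{-1}\mathsf R^T\preceq c_1^2A^{-1}.
$$

Let $r$ be the current residual. The update $x\leftarrow x+c_1^{-2}\mathsf RM^{-1}\mathsf R^Tr$ contracts the error in the $A$-norm by the factor $1-(c_1c_2)^{-2}$. Solving in $M$ to accuracy $\epsilon'$ changes the update by at most

$$
c_1^{-1}\epsilon'\|\mathsf R^Tr\|_{M^{-1}}\le\epsilon'\|r\|_{A^{-1}}.
$$

With $\epsilon'=\frac12(c_1c_2)^{-2}$, the contraction factor is at most $1-\epsilon'$. ∎

*Proof of Lemma 3.2.* For $j=J-1,\dots,1$, put $r=2^{j/\nu}$ and split each patch of $\mathcal P_{j+1}$ as follows. In the graph induced on its unassigned nodes, grow a ball from any node. Stop as soon as the number of edges leaving the ball is at most $1/r$ times the number inside. Make the ball a patch, and repeat.

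Each unsuccessful step after the first multiplies the number of inside edges by at least $1+1/r$. The radius is therefore $O(r\log m)$, and (3.1) gives property 3. For $j=J$, that property follows from $D^{2\nu}\le4^J$.

Round $j$ takes time $O(m)$ and cuts at most $m2^{-j/\nu}$ new edges. Summing this geometric series gives property 2. Both properties are trivial for $j=0$. ∎

*Proof of Proposition 3.6.* Form (2.1) on the adjacency graph of the elements, with edge weights $\min(w_k,w_l)$ and with $a_k=w_k$ on the anchored elements. Call its matrix $M$. Since $A$ is SPD, each component has an anchor, and so $M$ is SPD.

Let $o(i)$ be an element of largest weight containing the index $i$. We apply Lemma 2.3 to $\mathrm{diag}(w_{o(i)})\oplus M$, with

$$
\mathsf R(y,z)_i=y_i+(Zz_{o(i)})_i .
$$

For $x=\mathsf R(y,z)$ and $i\in N_k$, we have $x_i-(Zz_k)_i=y_i+(Z(z_{o(i)}-z_k))_i$. Assumptions 1 and 2, together with $w_k\le w_{o(i)}$, give $c_1=O(1)$.

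Conversely, given $x$, let $z_k$ be the least squares fit on $N_k$, with residual norm $r_k$. Put $y_i=x_i-(Zz_{o(i)})_i$. Then $w_kr_k^2\lesssim x^TE_kx$ and $|y_i|\le r_{o(i)}$. Anchors are controlled by $\|z_k\|_{G_k}\le\|x_{N_k}\|$.

For consecutive elements $k,k'$ of a chain, assumption 3 gives $G_k\asymp G_{k'}$ and $\|z_k-z_{k'}\|_{G_k}\lesssim r_k+r_{k'}$. Chains have bounded length and overlap, and their weights dominate the corresponding edge weight up to a constant. Hence $c_2=O(1)$, and Theorem 3.1 finishes the proof. ∎

*Proof of Lemma 4.1.* Every modulus projector of $g\in\Gamma_0$ is a central idempotent of $\mathcal A$, so it acts as $0$ or $I$ on the range of $\Pi_a$. The eigenvalues of $g$ there thus have a common modulus $\rho(g)$. This modulus is a fixed root of the absolute determinant, so $\rho$ is multiplicative.

Now $|\mathrm{tr}(\tilde g\tilde h)|\le q$ for all $g,h\in\Gamma_0$. Let $\tilde h$ run through a basis of $\mathcal B$. Since the trace form has kernel $\mathfrak n$, the elements $\tilde g$ are bounded modulo $\mathfrak n$.

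Left multiplication by $\tilde g$ is block triangular in the splitting of $\mathcal B$. Its diagonal blocks depend only on $\tilde g$ modulo $\mathfrak n$, so they are uniformly bounded. Write $g$ as a product of $N=O(|g|)$ generators of $\Gamma_0$, and apply the corresponding block matrices to $\Pi_a\in\mathcal B^0$.

The component in $\mathcal B^l$ is a sum of at most $(1+N)^l$ terms. Each term is a product of at most $l$ off-diagonal blocks of generators and at most $l+1$ runs of diagonal blocks. Each run is a diagonal block of a group element, so each term is bounded. ∎

*Proof of Lemma 4.4.* Call the algebra $\mathcal C$. Let $\mathcal H$ be the identity component of $\mathcal G$ in the Zariski topology. It is a normal subgroup of finite index and is irreducible [24]. Let $\mathcal C_0$ be its span and $\mathfrak r_0$ the radical of $\mathcal C_0$.

Conjugation by $\mathcal G$ preserves $\mathfrak r_0$, so $\mathfrak r_0\mathcal C$ is a two-sided ideal. The quotient $\mathcal C/\mathfrak r_0\mathcal C$ is a semisimple $\mathcal H$-module. Averaging equivariant projections over $\mathcal G/\mathcal H$ shows that it is a semisimple $\mathcal G$-module. So the radical of $\mathcal C$ lies in $\mathfrak r_0\mathcal C$.

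The hypothesis now gives $\mathcal C=\mathcal C_0+\mathfrak r_0\mathcal C$. Iterating this identity and using the nilpotence of $\mathfrak r_0$, we get $\mathcal C=\mathcal C_0$.

Each determinant in the definition of a generic list of length $N$ is therefore a regular function on $\mathcal H^N$ that is not identically zero. Since $\mathcal H^N$ is irreducible, their product is not identically zero. ∎

*Proof of Lemma 4.5.* The action $\pi(g)\xi=\bar g\xi\bar g^{-1}$ on $W$ is bounded, so we may give $W$ an invariant inner product. Multiplication modulo $\mathfrak n^2$ gives

$$
b(gh)=b(g)+\pi(g)b(h). \tag{A.1}
$$

Let $W_0$ be the set of $\xi$ for which $\langle\xi,b(\cdot)\rangle$ is bounded above. By (A.1), it is an invariant convex cone.

We show that $W_0$ is a subspace. For $\xi\in W_0$, let $\xi_0$ be its Haar average over the closure of $\pi(\Gamma_0)$. This average lies in the relative interior of the convex hull of the orbit of $\xi$. So both $\xi_0$ and $\xi_0-\varepsilon(\xi-\xi_0)$ belong to $W_0$ for some $\varepsilon>0$. Since $\xi_0$ is fixed by $\pi$, the function $\langle\xi_0,b(\cdot)\rangle$ is a homomorphism to $\mathbb R$. It is bounded above, so it vanishes. It follows that $-\xi\in W_0$.

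Let $W_1=W_0^\perp$, with orthogonal projector $P$, and let $(\xi_i)$ be a basis of $W_1$. Then $(I-P)b$ is bounded. Let $\mathcal I$ be the ideal of $\mathcal B$ generated by the preimage of $W_1$ in $\mathfrak n$. The elements $\tilde g$ are bounded modulo $\mathcal I$, so $\mathcal B/\mathcal I$ is a semisimple module and $\mathcal I=\mathfrak n$. This says that the $\xi_i$ generate $W$ as a bimodule.

By compactness of the unit sphere of $W_1$, there is a finite set $X\subset\Gamma_0$ such that every $\xi\in W_1$ satisfies $\langle\xi,b(s)\rangle\ge\|\xi\|$ for some $s\in X$. Put $C=\max_{s\in X}\|b(s)\|^2$.

Start from $h=I$, and let $e=k\xi_i-Pb(h)$ be the current error. While $\|e\|>C+1$, choose $s\in X$ for the vector $\pi(h)^{-1}e$ and replace $h$ by $hs$. By (A.1), the new squared error is at most

$$
\|e\|^2-2\|e\|+C\le(\|e\|-\tfrac12)^2 .
$$

The process stops after $O(k)$ steps, with $b(h)=k\xi_i+O(1)$. ∎

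*Proof of Lemma 5.1.* Factor each element to write $A=U^TU$. The matrix $U$ has $O(n)$ rows and $O(1)$ entries in each row and column, all of modulus at most one. Truncate the entries to $\ell'=O(\ell)$ binary digits, obtaining $\widehat U$ with $\|U-\widehat U\|\le\frac12\kappa^{-1/2}$. Then $\|\widehat Ux\|\asymp\|x\|_A$.

Fix a row of $U$. For each $i$ in its support, introduce new unknowns $y_{i,0},\dots,y_{i,\ell'}$ and the rows

$$
y_{i,0}-x_i,\qquad 2y_{i,j}-y_{i,j-1}\quad(1\le j\le\ell').
$$

When these rows vanish, the corresponding entry of $\widehat Ux$ is a signed sum of $N=O(\ell)$ distinct unknowns $y_{i,j}$. Introduce partial sums $s_0,\dots,s_N$ with the rows $s_0$ and $s_a-s_{a-1}\mp y_{i,j}$, and add the output row $s_N$. The resulting matrix $B$ has the stated pattern.

Making all non-output rows vanish defines the linear extension. It satisfies $\|By\|=\|\widehat Ux\|$ and $\|y\|^2\lesssim\ell\|x\|^2\le\ell\kappa\|x\|_A^2$, which is property 2.

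For general $y$, let $r$ be the largest absolute residual among the rows created for the fixed row of $U$. Then $|y_{i,j}-2^{-j}x_i|\le r$ for all $j$. So $s_N$ differs from the corresponding entry of $\widehat Ux$ by $O(\ell r)$, and $|s_N|\le r$. Squaring and summing over the rows of $U$ gives property 1. ∎
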